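# A stabilized Bock iteration with no false attracting fixed points for identifiable ODE estimation in large samples

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bock iteration fits an ordinary differential equation (ODE) to data by imposing the discretized equation as constraints on a sum of squares. Osborne showed that in large samples the Lagrange multipliers at the least squares estimate are small, and that local convergence is fast for this reason. However, the iteration can converge just as fast to a false local minimum. Here two changes are shown to make every false fixed point in a prescribed compact region unstable. Intermediate quantities in the formula for the vector field are carried as extra unknowns, and the linear system solved at each step is stabilized by multiples of the identity. The vector field may be any nonsingular expression in arithmetic operations and analytic functions of one variable, and the state may be partially observed. The true solution must be identifiable in the region, the $n$ measurement errors must be independent with zero mean and bounded variance, and the stabilization parameter must exceed a constant and be $o(n^{1/2})$. Then, with probability tending to one, the global least squares estimate in the region is a point of attraction, while the linearized iteration has a real eigenvalue greater than $3/2$ at every other stationary point there. Making the stabilization depend on the multipliers retains Osborne's $O(n^{-1/2})$ convergence factor. In an example with exact data on an interval of length $T$, the original iteration has at least $2^T$ attracting fixed points in the region and the stabilized iteration has one, with a parameter independent of $T$. Convergence from an arbitrary starting point is not claimed.

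## 1 Introduction

A convergence rate computed at the right answer says nothing about the wrong answers on which an iteration may settle. These are a central difficulty in fitting differential equations [16]. To see why the Bock iteration [4] is exposed to them, it helps to recall how its rate is calculated.

Consider the problem

$$
\min_u \Phi(u)=\tfrac12\|r\|^2,\quad r=y-Ou,\qquad\text{subject to } c(u)=0. \tag{1}
$$

The constraint function takes values in $R^q$ and is analytic on an open convex set $\Omega$. The observation matrix is scaled so that $\|O\|\le1$. All inner products are the same positive multiple of the Euclidean one. Put $A=O^TO$ and $C=c'(u)$, and define the symmetric matrix $B$ by $\langle z,Bz\rangle=\langle\lambda,c''(u)[z,z]\rangle$. A *stationary pair* $(u,\lambda)$ is a solution of

$$
C^T\lambda=O^Tr,\qquad c(u)=0. \tag{2}
$$

The Bock corrections are given by

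$$
\begin{bmatrix}A&C^T\\ C&0\end{bmatrix}
\begin{bmatrix}\Delta u\\ \Delta\lambda\end{bmatrix}
=\begin{bmatrix}O^Tr-C^T\lambda\\ -c\end{bmatrix}. \tag{3}
$$

Let $\varpi$ denote the spectral radius of the derivative of an iteration at a fixed point. The point attracts if $\varpi<1$ and is unstable if $\varpi>1$. When the matrix in (3) is nonsingular, Osborne's reduction [12, Corollary 4] can be written as

$$
\varpi=\max_{Cz=0,\ z\ne0}\frac{|\langle z,Bz\rangle|}{\|Oz\|^2}
=\max\frac{|\langle r,O\ddot u\rangle|}{\|O\dot u\|^2}. \tag{4}
$$

The second maximum is over feasible curves through $u$ with $\dot u\ne0$. It is obtained from the first by differentiating $c=0$ twice and using (2). For an ODE observed at $n$ points with normal errors of standard deviation $\sigma$, Osborne found that $\lambda$, and hence $\varpi$, has scale $\sigma n^{-1/2}$ at the least squares estimate.

Much less is known about the other stationary points. Bock observed that a local minimizer with $\varpi>1$ ceases to be a minimizer when the residuals are reflected, so the iteration rejects some statistically unreliable solutions [5, 11]. But (4) is small wherever the manifold of fitted values is nearly flat, however poor the fit. Since (4) depends only on this manifold and the data, reformulating the constraints cannot help. In particular, single and multiple shooting have the same local rate [3]. Bounds on the smoothness of the multiple shooting objective [13] do not classify its stationary points. Consistent starting values obtained by smoothing [7] avoid the question, but that construction uses observations of every state variable.

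The purpose of this paper is to show that the small size of the multipliers can be used to remove the false points of attraction. The zero block in (3) is replaced by $-\gamma I$, a small multiple of the identity is added to $A$, and the ODE is written in a lifted form in which each constraint is quadratic or contains one elementary function. For solutions confined to a compact region of state space the results are as follows.

1. For arbitrary data and $\gamma\ge1$, a stationary point that is not unstable has mean square residual within $O(\gamma^{-1/2})$ of the global minimum (Theorem 5).
2. Suppose the true solution is identifiable on a fixed interval, and the errors are independent with zero mean and bounded variance. If $\gamma$ exceeds a constant and is $o(n^{1/2})$, then with probability tending to one the global minimizer attracts and all other stationary points are unstable. The same holds with $\gamma$ a suitable multiple of $\|\lambda\|^2$, and then $\varpi$ at the minimizer keeps the scale $n^{-1/2}$ (Theorem 8).
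3. The threshold for $\gamma$ depends on observability constants and on bounds for the vector field, but not otherwise on the length of the record (Theorem 7 and Corollary 9).

Neither lifting nor stabilization is sufficient alone, and the order $n^{1/2}$ of the upper limit on $\gamma$ cannot be improved (Example 12).

The components of the method are known. The stabilized step is a Gauss–Newton form of the proximal method of multipliers [14] and of stabilized sequential quadratic programming [17]. Augmented Lagrangians were applied to parameter estimation by Ito and Kunisch [8]. In seismic inversion they are reported to reduce trapping in false minima [1], while a penalty without multipliers can leave such minima in place [15]. The decomposition of a formula into elementary operations goes back to McCormick [10], and its effect on the local convergence of Newton's method is studied in [2]. It is classical that a convex Lagrangian certifies a global minimum. Its use for quadratic constraints near a problem with zero multipliers is developed in [6]. Here the Lagrangian need not be convex even at the solution, because the unobserved variables make no contribution to $A$. What appears to be new is that a single iteration, with a parameter independent of the mesh, separates the global estimate from all the other stationary points.

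Section 2 introduces the stabilized iteration for the general problem (1) and gives tests for instability and attraction. Section 3 describes the lifted estimation problem, proves an exact identity comparing two of its feasible points, and estimates the multipliers. These results are combined in Section 4, which ends with two examples. The Appendix contains two supporting lemmas.

## 2 Introducing the stabilized iteration

For $\gamma\ge0$ put $\nu=\gamma/(1+\gamma^3)$, and replace (3) by

$$
M\begin{bmatrix}\Delta u\\ \Delta\lambda\end{bmatrix}
=\begin{bmatrix}O^Tr-C^T\lambda\\ -c\end{bmatrix},
\qquad
M=\begin{bmatrix}A+\nu I&C^T\\ C&-\gamma I\end{bmatrix}. \tag{5}
$$

The case $\gamma=0$ is the Bock iteration. No second derivatives are required. The only purpose of $\nu$ is to make $M$ nonsingular whenever $\gamma>0$, so that degenerate stationary points are covered. It satisfies $\nu\le\min(\gamma,\gamma^{-1},\gamma^{-2})$.

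Two rules are considered, each with one parameter $\Gamma$:

$$
\text{fixed: }\ \gamma=\Gamma;\qquad\qquad \text{adaptive: }\ \gamma=\Gamma\|\lambda\|^2. \tag{6}
$$

Write $F(u,\lambda)=(u+\Delta u,\lambda+\Delta\lambda)$. Where $M$ is nonsingular, the fixed points of $F$ are exactly the stationary pairs. The right hand side of (5) vanishes at such a pair, so the derivative of $M$ makes no contribution, and under either rule

$$
F'=M^{-1}\begin{bmatrix}\nu I-B&0\\0&-\gamma I\end{bmatrix}.
$$

Thus $\mu=1/s$ is an eigenvalue, with eigenvector $(z,\ell)\ne0$, if and only if

$$
(A+E)z+C^T\ell=0,\qquad Cz=(1-s)\gamma\ell,\qquad\text{where } E=sB+(1-s)\nu I. \tag{7}
$$

Unlike (4), the following test allows vectors that are not tangent to the constraints.

**Lemma 1** *At a stationary pair with $\gamma>0$, define for $\mu>1$*

$$
H(\mu)=\mu A+B+(\mu-1)\nu I+\frac{\mu^2}{(\mu-1)\gamma}\,C^TC .
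$$

*If $\langle z,H(\mu_0)z\rangle<0$ for some $z$ and some $\mu_0>1$, then $F'$ has a real eigenvalue greater than $\mu_0$.*

**Proof.** As $\mu\to\infty$, the symmetric matrix $H(\mu)/\mu$ tends to $A+\nu I+C^TC/\gamma$, which is positive definite. The least eigenvalue of $H(\mu)$ therefore vanishes at some $\mu>\mu_0$. Let $z_0$ be a corresponding null vector. Then $z_0$ and $\ell=\mu Cz_0/((\mu-1)\gamma)$ satisfy (7) with $s=1/\mu$. ■

**Lemma 2** *At a stationary pair with $\gamma\ge0$, suppose that for all $z$ and $\ell$*

$$
\|z\|^2\le\kappa_1\left(\|Oz\|^2+\|Cz\|^2\right),\qquad \|\ell\|\le S_1\|C^T\ell\|,
$$

*where $\kappa_1\ge1$. Let $0<\rho\le1$ satisfy*

$$
\kappa_1\Big(1+\frac{2\gamma}{\rho}\Big)\frac{\|B\|+2\nu}{\rho}\le\frac13 .
$$

*Then $M$ is nonsingular and*

$$
\varpi(F')\le\max\Big\{\rho,\ \frac{8\gamma S_1^2}{1+8\gamma S_1^2}\Big\}.
$$

**Proof.** Nonsingularity needs checking only for $\gamma=0$. A null vector $(z,\ell)$ of $M$ then has $Cz=0$ and $\|Oz\|^2=-\langle Cz,\ell\rangle=0$. Hence $z=0$ and $\ell=0$.

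The two assumed inequalities extend to complex vectors. Take the inner product to be conjugate linear in its first argument. Any solution of (7) satisfies

$$
a+b=(\bar s-1)\gamma\|\ell\|^2,\qquad\text{where } a=\|Oz\|^2,\quad b=\langle z,Ez\rangle . \tag{8}
$$

It follows that $\|Cz\|^2=\gamma|1-s|\,|a+b|$.

Let the eigenvalue satisfy $|\mu|>\rho$. Put $R=\kappa_1(1+2\gamma/\rho)$ and $\epsilon=(\|B\|+2\nu)/\rho$. Then $|1-s|\le2/\rho$, $\|E\|\le\epsilon$ and $R\epsilon\le1/3$. The first assumed inequality gives $\|z\|^2\le R(a+\epsilon\|z\|^2)$. Therefore

$$
\|z\|^2\le\tfrac32Ra,\qquad |b|\le\epsilon\|z\|^2\le\tfrac12a,\qquad \|Ez\|^2\le a .
$$

By (7), $\|C^T\ell\|\le2\sqrt a$, so $\|\ell\|^2\le4S_1^2a$. In particular $a>0$, because the eigenvector is nonzero. The real part of (8) gives

$$
\tfrac12a\le(\operatorname{Re}s-1)\gamma\|\ell\|^2 .
$$

Hence $\gamma>0$ and $|s|\ge\operatorname{Re}s\ge1+1/(8\gamma S_1^2)$. ■

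## 3 The lifted ODE estimation problem

As in [12], the unknown parameters are treated as state variables with zero derivative. This gives a smoothing problem for

$$
\frac{dx}{dt}=f(t,x),\qquad x\in R^m. \tag{9}
$$

The data $y_i$ are measurements of $\mathcal Ox(t_i)$ at $t_i=(i-1)\Delta t$, $i=1,\dots,n$. Here $\mathcal O$ is a fixed matrix of norm at most one, and $T=t_n\ge1\ge\Delta t$.

A *lift* of $f$ consists of auxiliary variables

$$
w^{(j)}=g_j\big(t,x,w^{(1)},\dots,w^{(j-1)}\big),\qquad j=1,\dots,l,
$$

and a function $\bar f(t,x,w)$ which equals $f(t,x)$ when these are substituted. Two conditions are imposed.

1. The function $\bar f$ is a polynomial of degree at most two in $(x,w)$.
2. Each $g_j$ is either such a polynomial, or has the form $\phi_j(w^{(j-1)})$, where $\phi_j$ is analytic and $\phi_j''\ne0$ on an open interval $I_j$. In the second case $w^{(j-1)}$ is called *private*, and it must not be an argument of $\bar f$ or of any other $g_k$.

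The polynomial coefficients may be bounded functions of $t$.

**Remark 3** *A vector field that is quadratic in the states and parameters jointly needs no auxiliary variables. Products are built up two factors at a time. Exponentials, logarithms, reciprocals and powers are applied to private copies of their arguments. A function $\phi$ with inflection points, such as the sine, is written as $(\phi(v')+bv'^2)-bv^2$, where $v'$ is a private copy of $v$ and $b$ is a large constant. Thus every expression in arithmetic operations and analytic functions of one variable has a lift, provided each argument stays in a compact interval on which its function is analytic.*

Put $u_i=(x_i,w_i)$ and $(Ou)_i=\mathcal Ox_i$. The constraints are the trapezoidal rule together with the definitions of the auxiliary variables:

$$
\begin{aligned}
c_i^x&=\frac{x_{i+1}-x_i}{\Delta t}-\tfrac12\big(\bar f(t_i,u_i)+\bar f(t_{i+1},u_{i+1})\big),&& i=1,\dots,n-1,\\
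c_i^w&=w_i-g(t_i,u_i),&& i=1,\dots,n.
\end{aligned} \tag{10}
$$

Their domain $\Omega$ is the set where all private variables lie in their intervals. Eliminating $w$ recovers the problem of [12], so the lift does not change the estimate. When the unknowns are ordered by time, $M$ has bandwidth $O(m+l)$, and a step costs $O(n)$ operations for a given model.

For mesh functions put

$$
\langle v,v'\rangle=\Delta t\sum_iv_i^Tv_i',\qquad \|v\|_\infty=\max_i|v_i|,\qquad (Dv)_i=\frac{v_{i+1}-v_i}{\Delta t}.
$$

Superscripts $x$ and $w$ denote the two parts of a vector. When $T=1$ the multipliers $\lambda^x$ have the same scale as those in [12].

Fix a compact set $X\subset R^m$. It is assumed that, for $x\in X$ and all $t$, the private variables lie in fixed compact subintervals of the $I_j$. Let

$$
\mathcal F=\{u:\ c(u)=0,\ x_i\in X\text{ for all }i\}.
$$

A *least squares estimate* is a minimizer of $\Phi$ on this compact set. The letter $K$ denotes constants that depend on the lift and on $X$, and later also on the constants $\kappa$ and $\delta$ introduced below. They do not depend on $n$, $\Delta t$, $T$, $\Gamma$ or the data.

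Some elementary bounds are needed. Let $u,\tilde u\in\mathcal F$ and $d=\tilde u-u$. From (10),

$$
C(u)z=(Dz^x,0)+N(u)z,
$$

where $N(u)$ is block bidiagonal, with bounded blocks that are Lipschitz functions of the $u_i$. The matrix $B$ is block diagonal, and each block is linear in the neighbouring multipliers. Hence

$$
\|N(u)\|\le K,\qquad \|C(\tilde u)-C(u)\|\le K\|d\|_\infty,\qquad \|B\|\le K\|\lambda\|_\infty . \tag{11}
$$

Partition the mesh points into consecutive *windows* $J$, each spanning a time between $1$ and $4$. Let $\|\cdot\|_J$ be the norm restricted to a window. Since $\min_J|v_i|\le\|v\|_J$, the Cauchy–Schwarz inequality gives

$$
\max_{i\in J}|v_i|+\sum_{i,i+1\in J}|v_{i+1}-v_i|\le K\big(\|v\|_J+\|Dv\|_J\big). \tag{12}
$$

The constraints imply $|d_i|\le K|d_i^x|$ and $|(Dd^x)_i|\le K(|d_i|+|d_{i+1}|)$. Together with (12) these give

$$
\|Dd^x\|+\|d\|_\infty\le K\|d\|. \tag{13}
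$$

The next result is the reason for lifting. It expresses the difference in fit between two feasible points, however far apart, through the Hessian of the Lagrangian at one of them.

**Lemma 4** *Let $u,\tilde u\in\mathcal F$, $d=\tilde u-u$ and $C=C(u)$. There is a vector $z$ with $z^x=d^x$ and $Cd=-\frac12c''(u)[z,z]$, and*

$$
\|z\|+\|Cz\|\le K\|d\|,\qquad \|Cd\|\le K\|d\|^2. \tag{14}
$$

*If $(u,\lambda)$ is a stationary pair, then*

$$
\|Od\|^2+\langle z,Bz\rangle=2\big(\Phi(\tilde u)-\Phi(u)\big). \tag{15}
$$

**Proof.** Let $z$ agree with $d$ except in the private variables. Suppose a private variable has values $v$ and $\tilde v$ at some mesh point, and is the argument of $\phi$. For some $\bar v$ between these values,

$$
\phi(\tilde v)-\phi(v)-\phi'(v)(\tilde v-v)=\tfrac12\phi''(\bar v)(\tilde v-v)^2 .
$$

As $\phi''$ has one sign, the corresponding entry of $z$ can be taken to be $(\tilde v-v)\big(\phi''(\bar v)/\phi''(v)\big)^{1/2}$.

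All other nonlinear terms in (10) are quadratic and contain no private variable. Therefore

$$
c(\tilde u)=c(u)+Cd+\tfrac12c''(u)[z,z]
$$

holds exactly, and both values of $c$ vanish. Also $|z_i|\le K|d_i|$. The first bound in (14) follows from (11) and (13). The second follows from $\|c''(u)[z,z]\|\le K\|d\|_\infty\|d\|$ and (13).

Finally, $2(\Phi(\tilde u)-\Phi(u))=\|Od\|^2-2\langle r,Od\rangle$. At a stationary pair, $\langle r,Od\rangle=\langle\lambda,Cd\rangle=-\frac12\langle z,Bz\rangle$. ■

**Theorem 5** *There is a constant $K_0$ with the following property. Let the data be arbitrary, let $(u,\lambda)$ be a stationary pair with $u\in\mathcal F$ and $\gamma>0$, and let $0<\tau\le1$. If some $\tilde u=u+d\in\mathcal F$ satisfies*

$$
2\big(\Phi(u)-\Phi(\tilde u)\big)>\tau\|Od\|^2+\frac{K_0}{\tau\gamma}\|d\|^2, \tag{16}
$$

*then $F'(u,\lambda)$ has a real eigenvalue greater than $1+\tau$. In particular, if $\gamma\ge1$ and $\varpi(F')\le1$, then*

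$$
\frac1T\Big(\Phi(u)-\min_{\mathcal F}\Phi\Big)\le K\gamma^{-1/2}.
$$

**Proof.** Take $z$ from Lemma 4. Since $Oz=Od$, equation (15) gives

$$
\langle z,H(1+\tau)z\rangle=\tau\|Od\|^2-2\big(\Phi(u)-\Phi(\tilde u)\big)+\tau\nu\|z\|^2+\frac{(1+\tau)^2}{\tau\gamma}\|Cz\|^2 .
$$

By (14) and $\nu\le1/\gamma$, the last two terms total at most $K_0\|d\|^2/(\tau\gamma)$. Lemma 1 now applies. For the final assertion, take $\tau=\gamma^{-1/2}$, let $\tilde u$ be a minimizer, and use $\|d\|^2\le KT$. ■

Increasing $\gamma$ therefore destabilizes poor fits. It remains to show that this can be done for all of them without destabilizing the best fit. This requires assumptions on the data.

Fix a reference solution $u^\circ\in\mathcal F$, which represents the true trajectory, and put $e=y-Ou^\circ$. The errors are measured through their partial sums:

$$
\zeta_J=\max_{j,k\in J}\Big|\Delta t\sum_{j\le i\le k}e_i\Big|,\qquad \zeta^2=\sum_J\zeta_J^2 . \tag{17}
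$$

Summation by parts on each window, followed by (12) and the Cauchy–Schwarz inequality, gives

$$
|\langle e,Oz\rangle|\le K\zeta\big(\|z\|+\|Dz^x\|\big). \tag{18}
$$

If the $e_i$ are independent with zero mean and $\mathbb E|e_i|^2\le\sigma^2$, then Doob's inequality gives $\mathbb E\zeta_J^2\le80\sigma^2\Delta t$. Thus

$$
\mathbb E\,\zeta^2\le80\,\sigma^2\,T\Delta t. \tag{19}
$$

The following conditions will be used, with constants $\kappa\ge1$, $S\ge1$ and $\delta>0$.

**H1.** $\|u-u^\circ\|\le\kappa\|O(u-u^\circ)\|$ for all $u\in\mathcal F$.

**H2.** $\|z\|\le\kappa\big(\|Oz\|+\|C(u^\circ)z\|\big)$ for all $z$.

**H3.** $\|\ell\|\le S\|C(u^\circ)^T\ell\|$ for all $\ell$, and $X$ contains the ball of radius $\delta$ about each $x_i^\circ$.

The first two express observability. The number $S$ bounds a right inverse of the linearized differential equation. It may grow with $T$, so dependence on it is shown explicitly. On a fixed interval all three conditions will be deduced from identifiability.

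The multiplier bound in the next theorem is a deterministic counterpart of [12, Theorem 7]. The last part shows that no other stationary point has small multipliers.

**Theorem 6** *Assume H1–H3. There is $\eta>0$, depending on the same quantities as $K$, such that the following hold if $S\zeta\le\eta$.*

*(i) The least squares estimate $\hat u$ is unique. It is stationary, with a unique multiplier $\hat\lambda$, and*

$$
\|\hat u-u^\circ\|\le K\zeta,\qquad \|\hat\lambda\|+\|\hat\lambda\|_\infty\le KS\zeta . \tag{20}
$$

*The inequalities in H2 and H3 hold at $\hat u$ with constants $2\kappa$ and $2S$.*

*(ii) Every $u\in\mathcal F$ satisfies*

$$
\|u-\hat u\|\le4\kappa\|O(u-\hat u)\|,\qquad \Phi(u)-\Phi(\hat u)\ge\tfrac38\|O(u-\hat u)\|^2 . \tag{21}
$$

*(iii) Every stationary pair with $u\in\mathcal F$ and $u\ne\hat u$ has $\|\lambda\|\ge1/K$.*

**Proof.** For $u=u^\circ+d\in\mathcal F$, (13) and (18) give

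$$
\Phi(u)-\Phi(u^\circ)=\tfrac12\|Od\|^2-\langle e,Od\rangle\ge\tfrac12\|Od\|^2-K\zeta\|d\| . \tag{22}
$$

Let $\hat u$ be any minimizer. Then H1 and (22) imply $\|\hat u-u^\circ\|\le K\zeta$. By (11) and (13), both $\|\hat u-u^\circ\|_\infty$ and $\|C(\hat u)-C(u^\circ)\|$ are at most $K\zeta$. For small $\eta$, the points $\hat x_i$ are therefore interior to $X$, and the inequalities in H2 and H3 hold for $\hat C=C(\hat u)$ with doubled constants. In particular $\hat C$ has full row rank, so $\hat u$ is stationary and its multiplier is unique.

Choose $z$ with $\hat Cz=\hat\lambda$ and $\|z\|\le2S\|\hat\lambda\|$. By (11), $\|Dz^x\|\le KS\|\hat\lambda\|$. Equations (2) and (18) give

$$
\|\hat\lambda\|^2=\langle e-O(\hat u-u^\circ),Oz\rangle\le KS\zeta\|\hat\lambda\| .
$$

This bounds $\|\hat\lambda\|$.

For the maximum norm, put $\hat\lambda_0^x=\hat\lambda_n^x=0$. The rows of (2) belonging to $x_i$ form the adjoint recurrence

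$$
\hat\lambda^x_{i-1}-\hat\lambda^x_i=\Delta t\,\mathcal O^Te_i-\Delta t\,\big(A(\hat u-u^\circ)+N(\hat u)^T\hat\lambda\big)^x_i .
$$

Summing between two points of a window shows that $\hat\lambda^x$ varies there by at most

$$
\zeta+K\big(\|\hat u-u^\circ\|+\|\hat\lambda\|\big).
$$

Each window contains a point where $|\hat\lambda^x_i|\le\|\hat\lambda\|$. Hence $\|\hat\lambda^x\|_\infty\le KS\zeta$. The rows belonging to $w_i$ are

$$
(I-\nabla_wg)^T\hat\lambda_i^w=\tfrac12(\nabla_w\bar f)^T(\hat\lambda^x_{i-1}+\hat\lambda^x_i).
$$

The matrix on the left is unit triangular with bounded entries. This completes the proof of (20).

For (ii), put $d=u-\hat u$. Condition H2 at $\hat u$ and (14) give

$$
\|d\|\le2\kappa\|Od\|+K\|d\|^2 .
$$

This proves the first inequality of (21) when $\|d\|\le\delta_1$, for a suitable constant $\delta_1>0$. If $\|d\|>\delta_1$, then H1 and (20) give $\|d\|\le\kappa\|Od\|+K\zeta$, which is sufficient once $K\zeta\le\delta_1/2$.

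Now apply (15) at the pair $(\hat u,\hat\lambda)$. By (11), (14) and (20),

$$
2\big(\Phi(u)-\Phi(\hat u)\big)\ge\|Od\|^2-KS\zeta\|d\|^2\ge\tfrac34\|Od\|^2
$$

for small $\eta$. This proves (ii), and with it the uniqueness of $\hat u$.

For (iii), apply Lemma 4 at $(u,\lambda)$ with $\tilde u=\hat u$, so that now $d=\hat u-u$. The right hand side of (15) is negative. Using (14) and (21),

$$
0<\|Od\|^2\le-\langle z,Bz\rangle=2\langle\lambda,Cd\rangle\le K\|\lambda\|\,\|d\|^2\le K\|\lambda\|\,\|Od\|^2 .
$$

Division by $\|Od\|^2$ gives the result. ■

## 4 The stabilized iteration for the smoothing problem

The classification of the fixed points is given first in deterministic form.

**Theorem 7** *There are constants $\Gamma_0\ge1$, $\eta>0$ and $K$, depending only on the lift, $X$, $\kappa$ and $\delta$, such that the following hold for $\Gamma\ge\Gamma_0$.*

*(a) Assume H1 and use the fixed rule. At every stationary pair with $u\in\mathcal F$ and $\|u-u^\circ\|>K\zeta$, the matrix $F'$ has a real eigenvalue greater than $3/2$.*

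*(b) Assume H1–H3. Use either the fixed rule with $\Gamma S\zeta\le\eta$, or the adaptive rule with $\Gamma S^3\zeta\le\eta$. Then $F'$ has a real eigenvalue greater than $3/2$ at every stationary pair with $u\in\mathcal F$ and $u\ne\hat u$. At $(\hat u,\hat\lambda)$,*

$$
\varpi(F')\le1-\frac1{33\,\Gamma S^2}\quad\text{(fixed rule)},\qquad
\varpi(F')\le KS\zeta\le\tfrac12\quad\text{(adaptive rule)}.
$$

**Proof.** Suppose that a stationary point $u$ has a competitor $\tilde u=u+d\in\mathcal F$ with

$$
0<\|d\|\le4\kappa\|Od\|,\qquad \Phi(u)-\Phi(\tilde u)\ge\tfrac38\|Od\|^2 . \tag{23}
$$

Then (16) holds with $\tau=1/2$ as soon as $\gamma>\gamma_0=128K_0\kappa^2$, and Theorem 5 supplies the required eigenvalue.

In case (a), H1 and (22) give (23) with $\tilde u=u^\circ$, provided the constant $K$ in the statement is large enough. In case (b), (21) gives (23) with $\tilde u=\hat u$. The fixed rule has $\gamma=\Gamma$. By Theorem 6(iii), the adaptive rule has $\gamma\ge\Gamma/K^2$ at the pairs in question. In both cases $\gamma>\gamma_0$ if $\Gamma_0$ is large enough.

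At $(\hat u,\hat\lambda)$ apply Lemma 2, with $\kappa_1=8\kappa^2$, $S_1=2S$ and $\|B\|\le KS\zeta$. For the fixed rule take $\rho=1/2$. The quantity required to be at most $1/3$ is bounded by

$$
2\kappa_1(1+4\Gamma)\big(KS\zeta+2\Gamma^{-2}\big)\le K\big(\Gamma S\zeta+\Gamma^{-1}\big).
$$

This is small enough for suitable $\eta$ and $\Gamma_0$. The lemma gives $\varpi\le1-1/(1+32\Gamma S^2)$.

For the adaptive rule, take $\eta\le1$. Then (20) gives

$$
\nu\le\gamma\le\gamma S^2\le K\Gamma S^4\zeta^2\le KS\zeta .
$$

If $\zeta>0$, Lemma 2 applies with $\rho=K'S\zeta$, where $K'$ is first chosen large and $\eta$ is then chosen small. If $\zeta=0$, it applies for every $\rho\in(0,1]$. The stated bound follows in both cases. ■

Call a solution $x^*$ of (9) *identifiable* on $[0,1]$ if it lies in the interior of $X$ and has the following two properties.

**I1.** No other solution lying in $X$ has the output $\mathcal Ox^*$ on $[0,1]$.

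**I2.** No nonzero solution of $dz/dt=\nabla_xf(t,x^*)z$ has $\mathcal Oz\equiv0$ on $[0,1]$.

The main result is the following.

**Theorem 8** *Let $T=1$, let $f$ have a lift whose coefficients are twice continuously differentiable in $t$, and let $x^*$ be identifiable. Suppose that*

$$
y_i=\mathcal Ox^*(t_i)+\varepsilon_i,
$$

*where the errors are independent, with zero mean and $\mathbb E|\varepsilon_i|^2\le\sigma^2$. There are constants $n_0$, $\Gamma_0$ and $K$, depending only on the lift, $\mathcal O$, $X$ and $x^*$, with the following property. For $n\ge n_0$, $\Gamma\ge\Gamma_0$ and either rule in (6), with probability at least*

$$
1-K\Gamma^2\big(\sigma^2n^{-1}+n^{-4}\big):
$$

*(i) the least squares estimate $\hat u$ is unique, and $(\hat u,\hat\lambda)$ is a point of attraction;*

*(ii) at every other stationary pair with $u\in\mathcal F$, the matrix $F'$ has a real eigenvalue greater than $3/2$.*

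*On this event, the spectral radius at $(\hat u,\hat\lambda)$ is at most $1-1/(K\Gamma)$ for the fixed rule. For the adaptive rule it is at most $K\zeta$, where $\mathbb E\zeta^2\le K(\sigma^2n^{-1}+n^{-4})$.*

**Proof.** For large $n$, the trapezoidal rule started from $x^*(0)$ has a solution with $|x_i^\circ-x^*(t_i)|\le Kn^{-2}$. Let $u^\circ$ be its lift. By Lemma 14 in the Appendix, H1–H3 hold with $\kappa$, $S$ and $\delta$ independent of $n$.

Since $e_i=\varepsilon_i+O(n^{-2})$, the bound on $\mathbb E\zeta^2$ follows from (19) and the triangle inequality. Markov's inequality bounds the probability that $\Gamma S^3\zeta>\eta$ by $K\Gamma^2\mathbb E\zeta^2$. Outside this event Theorems 6 and 7(b) apply. ■

The constant $\Gamma_0$ need not be known for the asymptotic conclusion. Any choice with $\Gamma\to\infty$ and $\Gamma=o(n^{1/2})$ is eventually admissible, and the probability then tends to one. The value of $\sigma$ is not used by the iteration.

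The threshold also remains bounded on long records, including chaotic ones, provided short pieces of the trajectory are identifiable.

**Corollary 9** *Let the lift be independent of $t$. Let $\Lambda$ be a compact invariant set, all of whose solutions are identifiable on $[0,1]$. There is $\delta_0>0$ such that, if $\Delta t\le\delta_0$ and the states of $u^\circ\in\mathcal F$ stay within $\delta_0$ of $\Lambda$, then H1 and H2 hold with $\kappa$ independent of $T$, $\Delta t$ and $u^\circ$.*

*Suppose also that $y=Ou^\circ+\varepsilon$, with errors as in Theorem 8. Then there is $\Gamma_0$, independent of $T$, such that under the fixed rule with $\Gamma\ge\Gamma_0$ every stationary pair with $u\in\mathcal F$ and $\varpi(F')\le3/2$ satisfies*

$$
\frac1T\|u-u^\circ\|^2\le K\frac{\zeta^2}{T},\qquad\text{where }\ \mathbb E\,\frac{\zeta^2}{T}\le80\sigma^2\Delta t .
$$

**Proof.** Lemma 14 supplies a neighbourhood of each point of $\Lambda$. Finitely many of these cover all points within some distance $\delta_0$ of $\Lambda$. After reducing $\delta_0$ if necessary, H1 and H2 hold on each window with a common constant. Squaring and summing over the windows proves them on the whole mesh. The remaining assertions follow from Theorem 7(a) and (19). ■

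Instability can be turned into a statement about the limits of the iteration. The argument follows that used for saddle points in [9].

**Corollary 10** *Under the hypotheses of Theorem 7(b), multiply the corrections in (5) by a constant step length $\alpha\in(0,1]$. Then $(\hat u,\hat\lambda)$ remains a point of attraction. Moreover, for all but finitely many $\alpha$, almost every starting pair has the following property: if its iterates converge in $\Omega\times R^q$, and the limiting states lie in $X$, then the limit is $(\hat u,\hat\lambda)$.*

**Proof.** The map is now $F_\alpha=(1-\alpha)\,\mathrm{id}+\alpha F$, and each eigenvalue $\mu$ becomes $1-\alpha+\alpha\mu$. Eigenvalues inside the unit circle stay inside, and real eigenvalues greater than one stay greater than one.

The determinant of $F_\alpha'(\hat u,\hat\lambda)$ is a polynomial in $\alpha$ with value one at $\alpha=0$. Exclude its zeros. For any other $\alpha$, $\det F_\alpha'$ is a nonzero analytic function on the convex set $\Omega\times R^q$, divided by a power of $\det M$. Thus $F_\alpha$ is a local diffeomorphism almost everywhere, and preimages of null sets are null.

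If the iterates converge, the corrections tend to zero, and (5) shows that the limit is stationary. By Theorem 7(b) and Lemma 15, each false stationary pair with $u\in\mathcal F$ has a neighbourhood in which only a null set of orbits can remain forever. Countably many of these neighbourhoods cover all such pairs. An orbit converging to a false pair eventually enters one of the corresponding null sets. Its starting point therefore lies in a countable union of null sets. ■

The exceptional step lengths depend on the data and may include $\alpha=1$.

**Example 11 (Exponentially many false points of attraction).** Let $T\ge2$ and $1/\Delta t\ge2$ be integers. Let $\chi_1(t)=1-\cos2\pi t$ on the intervals $[k-1,k]$ with $k$ odd, and $\chi_1=0$ elsewhere. Define $\chi_2$ in the same way for even $k$. Consider

$$
\frac{dx^{(1)}}{dt}=b\,\chi_1(t)\big((x^{(2)})^2-1\big),\qquad
\frac{dx^{(2)}}{dt}=b\,\chi_2(t)\big((x^{(1)})^2-1\big),
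$$

with $\mathcal O=I$, $X=[-10,10]^2$, and $b$ a large constant. No auxiliary variables are needed. The linearized trapezoidal recurrence can always be solved forwards, so $C$ has full row rank.

On $[k-1,k]$ one component of a discrete solution has a constant value $p_k$. The other equals $(1-\theta_i)p_{k-1}+\theta_ip_{k+1}$, where the $\theta_i$ are the partial trapezoidal sums of $1-\cos2\pi t$. These increase symmetrically from $0$ to $1$. Feasible points correspond exactly to solutions of the Hénon recurrence

$$
p_{k+1}-p_{k-1}=b(p_k^2-1),\qquad k=1,\dots,T .
$$

Take exact data from any solution with all $|p_k^\circ|\le2$. Then $\Phi=\frac12(p-p^\circ)^TW(p-p^\circ)$, where $W$ has nonnegative entries and bounded row sums. The only nonzero entries in its first row are $W_{00}\ge1/8$ and $W_{02}\le1/4$, and the last row is its mirror image.

Choose signs $\omega_1,\dots,\omega_T$ and end values $(p_0,p_{T+1})\in[-10,10]^2$. The equations

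$$
p_k=\omega_k\big(1+(p_{k+1}-p_{k-1})/b\big)^{1/2}
$$

define a contraction of $[-2,2]^T$, with constant $O(1/b)$ in both the $l_1$ and maximum norms. Its fixed point has $p_k=\omega_k+O(1/b)$. Implicit differentiation shows that the first and second derivatives of $(p_1,\dots,p_T)$ with respect to the end values have $l_1$ norm $O(1/b)$, uniformly in $T$.

On this sheet of the feasible set, the gradient and Hessian of $\Phi$ therefore differ by $O(1/b)$ from those of the quadratic obtained by fixing $p_k=\omega_k$ for $1\le k\le T$. That quadratic has a diagonal Hessian with entries at least $1/8$, and its minimizer lies in $[-8,8]^2$. For large $b$, each sheet thus contains a strict local minimum of $\Phi$, at which (4) gives $\varpi=O(1/b)$.

The Bock iteration consequently has at least $2^T$ points of attraction in $\mathcal F$. On the other hand, H1–H3 hold with $\kappa=1$, $\delta=8$ and a finite $S$, and $\zeta=0$. By Theorem 7, the stabilized iteration has exactly one for every $\Gamma\ge\Gamma_0$, where $\Gamma_0$ is independent of $T$ and $\Delta t$.

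**Example 12 (Both changes are needed, and the limit on $\Gamma$ is sharp).** Let $T=1$, and observe the first two components of

$$
\frac{dx^{(1)}}{dt}=\beta,\qquad \frac{dx^{(2)}}{dt}=\beta^3-\beta,\qquad \frac{d\beta}{dt}=0 .
$$

Let the true parameter be $\sqrt2$, and let $X$ be a large box. The true solution is identifiable. With exact data and optimal intercepts, $\Phi$ is proportional to

$$
(\beta-\sqrt2)^2+(\beta^3-\beta-\sqrt2)^2,
$$

which has a false local minimum at $\beta=0$.

At this point the fitted values have vanishing second derivatives with respect to $\beta$ and the intercepts. By (4), the Bock iteration has $\varpi=0$ there, with or without lifting.

If the iteration is stabilized but the equation is not lifted, then $B=0$ at this point. The real part of (8) becomes

$$
\|Oz\|^2=(\operatorname{Re}s-1)\big(\nu\|z\|^2+\gamma\|\ell\|^2\big).
$$

If $|s|\le1$, this forces $s=1$ and $Oz=0$. Equation (7) then gives $Cz=0$, so $z=0$ and $\ell=0$. The false minimum therefore attracts for every $\gamma>0$.

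With the lift $w=\beta^2$, $dx^{(2)}/dt=\beta w-\beta$, Theorem 8 applies. Now let the errors be independent standard normal vectors. At $(\hat u,\hat\lambda)$, let $\psi$ and $\psi_w$ be $\Delta t$ times the sums of the multipliers for the $x^{(2)}$ and $w$ constraints. Testing (2) against the variations $w\equiv1$ and $x^{(2)}=t$ gives

$$
\psi_w=\hat\beta\psi,\qquad \psi=\langle r^{(2)},t\rangle .
$$

Let $z$ be constant in time, with $\beta$ component $1$, $w$ component $\operatorname{sign}\psi-\hat\beta$, and other components zero. Then $Oz=0$ and

$$
\langle z,H(2)z\rangle\le-2|\psi|+K/\gamma .
$$

The fitted slopes are the nearest point on the curve $(\beta,\beta^3-\beta)$ to the pair of ordinary regression slopes. To first order, their difference from the regression slopes is the projection of the regression error onto the normal $(-5,1)$. Up to sign, $\psi$ is $\|t-\frac12\|^2$ times the second component of this difference. Hence $n^{1/2}\psi$ has a nondegenerate normal limit. By Lemma 1, the fixed rule with $\Gamma/n^{1/2}\to\infty$ makes the least squares estimate itself unstable, with probability tending to one.

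**Remark 13** *The results classify the fixed points whose states lie in $X$. They do not exclude cycles or other nonconvergent orbits, and they say nothing about limits outside $X$. A line search that enforces descent of a merit function could restore the attraction of false minima, and is not covered.*

## 5 Appendix

**Lemma 14** *Let the coefficients of the lift be continuous in $t$, and let $x^*$ be identifiable on $[0,1]$. There are $\kappa$, $S$ and $\delta_0>0$ such that the inequalities in H1–H3 hold whenever*

$$
1\le T\le4,\qquad \Delta t\le\delta_0,\qquad u^\circ\in\mathcal F,\qquad |x_1^\circ-x^*(0)|\le\delta_0 .
$$

**Proof.** In this proof constants may depend on $x^*$ and $\mathcal O$, and $o(1)$ refers to $\delta_0\to0$. The piecewise linear interpolants of the states of members of $\mathcal F$ are uniformly bounded and uniformly Lipschitz. Any uniform limit as $\Delta t\to0$ is a solution of (9) lying in $X$. By uniqueness for the initial value problem, $x_i^\circ=x^*(t_i)+o(1)$ uniformly for $t_i\le1$.

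Consider the equation $C(u^\circ)z=h$. Its unit triangular blocks determine $z_i^w$ from $z_i^x$ and $h_i^w$. Substitution leaves the trapezoidal rule for the variational equation, with coefficients $\nabla_xf(t_i,x_i^\circ)$ and a forcing term of norm at most $K\|h\|$. For small $\Delta t$ this is uniquely solvable for any $z_1^x$ and $h$. Let $Z(t)$ be the fundamental matrix along $x^*$, with $Z(0)=I$. The discrete Gronwall inequality gives

$$
\|z\|\le K\big(|z_1^x|+\|h\|\big),\qquad
|z_i^x-Z(t_i)z_1^x|\le o(1)|z_1^x|+K\|h\|\quad(t_i\le1).
$$

The choice $z_1^x=0$ gives a bounded right inverse of $C(u^\circ)$, and hence the inequality in H3. By I2, the matrix $\int_0^1Z^T\mathcal O^T\mathcal OZ\,dt$ is positive definite. For small $\delta_0$ it follows that $|z_1^x|\le K(\|Oz\|+\|h\|)$. This proves H2.

Let $u=u^\circ+d\in\mathcal F$. By H2 and (14), $\|d\|\le K\|Od\|+K\|d\|^2$. Thus H1 holds when $\|d\|\le\delta_1$, for some constant $\delta_1>0$. If $\|d\|>\delta_1$, Gronwall's inequality gives $|d_1^x|\ge\delta_1/K$.

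Suppose there were a sequence of points of the second kind with $\delta_0\to0$ and $\|Od\|\to0$. A subsequence of their interpolants would converge on $[0,1]$ to a solution in $X$ with the same output as $x^*$ and a different initial value. This contradicts I1. Hence, for small $\delta_0$, $\|Od\|$ is bounded away from zero on these points. Since $\|d\|$ is bounded above, H1 follows. ■

The last lemma is a standard consequence of stable manifold theory. A direct proof is given because the derivative of the iteration need not be invertible.

**Lemma 15** *Let $G$ be continuously differentiable near a fixed point, and let its derivative $P$ there have an eigenvalue of modulus greater than one. Then the fixed point has a neighbourhood $U$ such that the points whose orbits remain in $U$ form a null set.*

**Proof.** Split the space into invariant subspaces $V_+$ and $V_0$ of $P$, corresponding to eigenvalues of modulus greater than one and at most one. Choose norms and numbers $1<\rho_0<\rho_1$ such that $|Pv|\ge\rho_1|v|$ on $V_+$ and $|Pv|\le\rho_0|v|$ on $V_0$. Use the maximum of these norms on the whole space. On a small closed ball $U$ about the fixed point, $G-P$ has Lipschitz constant $\epsilon<(\rho_1-\rho_0)/2$.

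Suppose two points of $U$ have difference $v_++v_0$, with $|v_+|\ge|v_0|$. The difference $v_+'+v_0'$ of their images satisfies

$$
|v_+'|\ge(\rho_1-\epsilon)|v_+|\ge(\rho_0+\epsilon)|v_+|\ge|v_0'| .
$$

Since $\rho_1-\epsilon>1$, the orbits of two distinct such points cannot both remain in $U$. The closed set of points whose orbits remain in $U$ therefore meets each translate of $V_+$ at most once. It is null by Fubini's theorem. ■

## References

[1] H.S. Aghamiry, A. Gholami, and S. Operto. Improving full-waveform inversion by wavefield reconstruction with the alternating direction method of multipliers. *Geophysics*, 84(1), 2019.

[2] J. Albersmeyer and M. Diehl. The lifted Newton method and its application in optimization. *SIAM J. Optim.*, 20:1655–1684, 2010.

[3] K. Baumgärtner, F. Messerer, and M. Diehl. Local convergence behaviour of generalized Gauss-Newton multiple shooting, single shooting and differential dynamic programming. arXiv:2301.04047, 2023.

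[4] H.G. Bock. Recent advances in parameter identification techniques for ODE. In P. Deuflhard and E. Hairer, editors, *Numerical Treatment of Inverse Problems in Differential and Integral Equations*, pages 95–121. Birkhäuser, 1983.

[5] H.G. Bock. *Randwertproblemmethoden zur Parameteridentifizierung in Systemen nichtlinearer Differentialgleichungen*. Bonner Mathematische Schriften 183, Universität Bonn, 1987.

[6] D. Cifuentes, S. Agarwal, P.A. Parrilo, and R.R. Thomas. On the local stability of semidefinite relaxations. *Math. Program.*, 193:629–663, 2022.

[7] S. Gugushvili and C.A.J. Klaassen. $\sqrt n$-consistent parameter estimation for systems of ordinary differential equations: bypassing numerical integration via smoothing. *Bernoulli*, 18:1061–1098, 2012.

[8] K. Ito and K. Kunisch. The augmented Lagrangian method for parameter estimation in elliptic systems. *SIAM J. Control Optim.*, 28:113–136, 1990.

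[9] J.D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M.I. Jordan, and B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.*, 176:311–337, 2019.

[10] G.P. McCormick. Computability of global solutions to factorable nonconvex programs: Part I. Convex underestimating problems. *Math. Program.*, 10:147–175, 1976.

[11] F. Messerer, K. Baumgärtner, and M. Diehl. Survey of sequential convex programming and generalized Gauss-Newton methods. *ESAIM: Proceedings and Surveys*, 71:64–88, 2021.

[12] M.R. Osborne. The Bock iteration for the ODE estimation problem. Manuscript, Mathematical Sciences Institute, Australian National University.

[13] A.H. Ribeiro, K. Tiels, J. Umenberger, T.B. Schön, and L.A. Aguirre. On the smoothness of nonlinear system identification. *Automatica*, 121:109158, 2020.

[14] R.T. Rockafellar. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. *Math. Oper. Res.*, 1:97–116, 1976.

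[15] W.W. Symes. Wavefield reconstruction inversion: an example. *Inverse Problems*, 36:105010, 2020.

[16] H.U. Voss, J. Timmer, and J. Kurths. Nonlinear dynamical system identification from uncertain and indirect measurements. *Int. J. Bifurcation and Chaos*, 14:1905–1933, 2004.

[17] S.J. Wright. Superlinear convergence of a stabilized SQP method to a degenerate solution. *Comput. Optim. Appl.*, 11:253–275, 1998.
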